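# Logarithmic regret for model-free average reward reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in average reward MDPs in which every policy reaches some unknown frequent state in expected time at most $H$. For this setting, Agrawal and Agrawal (2025) gave a Q-learning algorithm with regret $\tilde O(H^5S\sqrt{AT})$. We give an optimistic Q-learning algorithm whose expected regret is *logarithmic* in $T$ on every such MDP. The main part of the coefficient of $\log T$ is
$$\sum_{\Delta(s,a)>0}\frac{v(s,a)}{\Delta(s,a)}+\frac{HH^*Z}{\Delta_{\min}}.$$
Here $\Delta$ is the suboptimality gap, $v$ is one plus the one-step variance of the optimal bias, $H^*$ is one plus its span, and $Z$ is the number of optimal state-action pairs. We prove that both terms are necessary. The same algorithm has worst-case regret $\tilde O(\sqrt{H^*SAT}+H^4SA)$. When the optimal policy is unique and irreducible, an added verification step attains the exact Burnetas–Katehakis constant and keeps the worst-case rate.

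## 1 Introduction

A reinforcement learning (RL) agent must learn to control an unknown Markov Decision Process (MDP) while paying for its mistakes. A model-based agent estimates the transition probabilities, which takes order $S^2A$ memory for $S$ states and $A$ actions. A model-free agent, such as Q-learning, keeps only tables of values. A basic question is how much regret this economy costs.

In the average reward setting, the question has been studied through worst-case bounds. Wei et al. (2020) obtained regret of order $T^{2/3}$ in weakly communicating MDPs. Zhang and Xie (2023) obtained order $\sqrt T$, with a factor $S^5A^2$. Agrawal and Agrawal (2025) introduced the frequent state assumption, which covers episodic MDPs, ergodic MDPs, and many queuing and inventory models. Under it they proved a bound of $\tilde O(H^5S\sqrt{AT}+H^8S^2A)$.

On a fixed MDP, however, the right order of expected regret is $\log T$. Model-based algorithms have long attained this order (Burnetas and Katehakis, 1997; Jaksch et al., 2010). To our knowledge, no model-free algorithm was known to do so in the average reward setting.

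**Our contributions.** We keep the assumption of Agrawal and Agrawal and strengthen their theorem in three ways.

1. We bound the total suboptimality of the actions played over an *infinite* run (Theorem 1). This gives $O(\log T)$ expected regret. The same run has the minimax leading term in the worst case.
2. We prove lower bounds for both main terms of the gap-dependent bound (Theorem 2).
3. We attain the exact optimal coefficient of $\log T$ when the optimal policy is unique and irreducible (Theorem 3).

Gap-dependent analyses of episodic Q-learning use optimistic estimates and an induction from the end of the episode. With average rewards there is no last step, and subtracting an optimistic gain pushes the value estimates in the pessimistic direction. Two ideas resolve this. First, if the gain estimate is the value of the frequent state divided by $H$, then values and gain can decrease together and both remain optimistic. Second, we clip the estimation error at a threshold that depends on the state and on the current error in the gain. The clipped error then has a negative drift at every step.

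**Organization.** Section 2 gives the setting, results and related work. Section 3 describes the algorithm and Section 4 analyzes its regret. The remaining proofs are in the appendix.

## 2 Setting and main results

### 2.1 Setting: average reward MDP with a frequent state

At time $t$ the agent is in state $s_t$, takes action $a_t$, and observes $(r_t,s_{t+1})$. This observation is drawn from an unknown law $\nu_{x_t}$ on $[0,1]\times\mathcal S$, where $x_t=(s_t,a_t)$. For a pair $x=(s,a)$, let $R(x)$ be the mean reward and $P_x$ the law of the next state.

**Assumption 1.** There are a state $s_0$ and an integer $H\ge1$ such that $\tau=\min\{t\ge1:s_{t+1}=s_0\}$ satisfies $\mathbb E\tau\le H$ from every initial state and under every policy.

The agent knows $H$ but not $s_0$. This is the assumption of Agrawal and Agrawal; including the return time from $s_0$ itself changes $H$ by at most one. They show that it is equivalent to their constant-probability version.

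The MDP is unichain. Hence there are an optimal gain $\rho^*$ and a bias vector $V^*$, unique up to a shift, with
$$V^*(s)=\max_aQ^*(s,a),\qquad Q^*(x)=R(x)-\rho^*+P_xV^*$$
(Puterman, 2014, Chapter 8). Let $\pi^*$ be a greedy policy for $Q^*$. Define
$$\Delta(x)=V^*(s)-Q^*(x),\qquad v(x)=1+\operatorname{Var}_{P_x}(V^*),\qquad H^*=1+\operatorname{span}(V^*).$$
We have $H^*\le H+1$ (Appendix A). Let $\Delta_{\min}$ be the smallest positive gap. Let $Z$ be the number of pairs with zero gap, and $Z_\epsilon$ the number with gap below $\epsilon$. We write $\Delta_t=\Delta(x_t)$, and $N_T(x)$ for the number of visits to $x$ by time $T$. The letter $C$ denotes absolute constants.

The regret is $\mathrm{Reg}(T)=\sum_{t\le T}(\rho^*-R(x_t))$. By the optimality equation,
$$\mathrm{Reg}(T)=\sum_{t\le T}\Delta_t+\sum_{t\le T}\big(P_{x_t}V^*-V^*(s_{t+1})\big)+V^*(s_{T+1})-V^*(s_1).\tag{1}$$
The second sum is a martingale, which can fluctuate by order $\sqrt T$ even under $\pi^*$. The cost of learning is the first sum, and its expectation is within $H^*$ of $\mathbb E\,\mathrm{Reg}(T)$.

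**Episodic setting as a special case.** Take an episodic MDP with horizon $H$, $S$ states per step and a fixed initial state. Add the step index to the state, and return to the initial state after step $H$. The result has at most $HS$ states and satisfies Assumption 1. Its bias at $(h,s)$ is the episodic value $V_h^*(s)$ minus $(H-h+1)\rho^*$, so the gaps and variances are the usual episodic ones.

### 2.2 Main results

**Theorem 1 (Average reward setting).** Under Assumption 1, there is an optimistic Q-learning algorithm with inputs $H$ and $\delta\in(0,1)$ that stores $O(SA+S\log t)$ numbers at time $t$. From any initial state, with probability at least $1-\delta$, it satisfies both of the following.

(a) For all $\epsilon\in(0,H]$,
$$\sum_{t=1}^\infty\Delta_t\mathbf 1\{\Delta_t\ge\epsilon\}\le C\Bigg(\sum_{x:\Delta(x)\ge\epsilon}\frac{v(x)}{\Delta(x)}+\frac{HH^*Z_\epsilon}{\epsilon}+H^4SA\ln^3\frac{2H}\epsilon\Bigg)\ln\frac{2H^2SA}{\epsilon\delta}.$$

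(b) For all $T\ge1$,
$$\mathrm{Reg}(T)\le C\sqrt{H^*SAT\ln\frac{2HSAT}\delta}+CH^4SA\ln^4\frac{2HSAT}\delta.$$

Part (a) says that only finitely many suboptimal actions are ever played. Taking $\epsilon=\Delta_{\min}$ and $\delta=1/(2HT)$, and using $\Delta_t\le H$ on the failure event, gives the following.

**Corollary 1 (Logarithmic regret).** For $T\ge 2H^2SA/\Delta_{\min}$,
$$\mathbb E\,\mathrm{Reg}(T)\le C\Bigg(\sum_{x:\Delta(x)>0}\frac{v(x)}{\Delta(x)}+\frac{HH^*Z}{\Delta_{\min}}+H^4SA\ln^3\frac{2H}{\Delta_{\min}}\Bigg)\ln T.$$
In the episodic setting this holds with $HS$ in place of $S$, and the worst-case regret is $\tilde O(H\sqrt{SAT}+H^5SA)$.

We turn to lower bounds. An algorithm, which may know $T$, is *consistent* on a class of MDPs if its expected regret on each member is $o(T^\alpha)$ for every $\alpha>0$. For $x=(s,a)$ with $\Delta(x)>0$, put
$$G^*=r+V^*(s')-V^*(s)-\rho^*,\qquad K(x)=\inf\{\mathrm{KL}(\nu_x\|\nu):\mathbb E_\nu G^*>0\},$$
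where $\nu$ ranges over laws of $(r,s')$ on $[0,1]\times\mathcal S$. Let $\sigma^2(x)=\operatorname{Var}_{\nu_x}(G^*)$, so that $v(x)\le2\sigma^2(x)+2$.

**Theorem 2 (Lower bounds).**

(a) Consider an algorithm that is consistent on all MDPs with a frequent state. On every such MDP in which $\pi^*$ is irreducible,
$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}(T)}{\ln T}\ge\sum_{x:\Delta(x)>0}\frac{\Delta(x)}{K(x)}\ge\sum_{x:\Delta(x)>0}\Big(\frac{\sigma^2(x)}{4\Delta(x)}-H^*\Big).$$

(b) Let $4\le B\le H$, $A\ge2$ and $0<\epsilon\le1/4$. Consider the class of MDPs satisfying Assumption 1 with parameter $H+1$. It contains a three-state MDP with
$$H^*=\Theta(B),\qquad\Delta_{\min}=\epsilon,\qquad Z=2A+1,\qquad\sum_{\Delta(x)>0}\frac{v(x)}{\Delta(x)}=O\Big(\frac{B^2}\epsilon+A\Big),$$
on which every algorithm consistent on the class has $\liminf\mathbb E\,\mathrm{Reg}(T)/\ln T\ge ABH/(200\epsilon)$.

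Part (a) matches the first term of Corollary 1 instance by instance, up to a gap-free term, whenever the variances are at least a constant. Part (b) shows that the second term is needed with its full factor $HH^*$. Letting $H\to\infty$ with $B$ fixed also shows that gaps and bias span alone cannot bound the coefficient in weakly communicating MDPs.

**Theorem 3 (Exact constant).** There is an algorithm with inputs $H$ and $T$, storing $O(SA+S\log T)$ numbers, with the following properties.

- Under Assumption 1, its expected regret is $\tilde O(\sqrt{H^*SAT}+H^4SA)$.
- It is consistent on all MDPs with a frequent state.
- On such an MDP, if each state has a unique optimal action, $\pi^*$ is irreducible and $\rho^*<1$, then
$$\lim_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}(T)}{\ln T}=\sum_{x:\Delta(x)>0}\frac{\Delta(x)}{K(x)}.$$

For fixed $S,A$ and $T\to\infty$, the memory bound eventually stops being a restriction. The point of Theorem 3 is that one algorithm is both minimax optimal in its leading term and exactly instance optimal, without estimating a transition probability.

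### 2.3 Comparison to related work

Table 1 lists the closest finite-time results. It omits lower-order terms and further logarithmic factors, and the assumptions differ between rows.

| Average reward | Model-free | Worst case | Coefficient of $\log T$ |
|---|---|---|---|
| Jaksch et al. (2010) | no | $DS\sqrt{AT}$ | $D^2S^2A/\Delta_{\rm gain}$ |
| Zhang and Xie (2023) | yes | $S^5A^2H^*\sqrt T$ | none |
| Agrawal and Agrawal (2025) | yes | $H^5S\sqrt{AT}$ | none |
| **This paper** | yes | $\sqrt{H^*SAT}$ | $\sum v/\Delta+HH^*Z/\Delta_{\min}$ |

| Episodic | Model-free | Coefficient of $\log T$ |
|---|---|---|
| Simchowitz and Jamieson (2019) | no | $\sum H^3/\Delta+H^3Z/\Delta_{\min}$ |
| Chen et al. (2025) | no | $\sum H^2/\Delta+H^2Z/\Delta_{\min}$ |
| Yang et al. (2021) | yes | $H^6SA/\Delta_{\min}$ |
| Xu et al. (2021) | yes | $\sum H^5/\Delta+H^5Z_{\rm mul}/\Delta_{\min}$ |
| **This paper** | yes | $\sum v/\Delta+H^2Z/\Delta_{\min}$ |

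*Table 1. Here $D$ is the diameter and $\Delta_{\rm gain}$ is the difference between the two best gains. $Z_{\rm mul}$ counts optimal pairs at states with several optimal actions. Always $v=O(H^2)$.*

The minimax rate $\sqrt{H^*SAT}$ is attained by model-based methods (Boone and Zhang, 2024; see also Zamir et al., 2026). Under Assumption 1, a lower bound of order $\sqrt{HSAT}$ follows by embedding the episodic instances of Domingues et al. (2021). Zurek and Chen (2026) study optimal model-free sample complexity, rather than regret. Zhang and Xie (2023) need only a weakly communicating MDP, so their result covers instances that ours does not.

The constant in Theorem 2(a) and the argument for it are those of Burnetas and Katehakis (1997), adapted to our class. Asymptotically optimal model-based algorithms are known for ergodic MDPs (Burnetas and Katehakis, 1997; Pesquerel and Maillard, 2022) and for communicating MDPs (Boone, 2025). Corollary 1 is non-asymptotic and allows transient states. It involves no diameter, mixing time or stationary probability.

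In the episodic case, we reach the $H^2$ dependence of the model-based bound of Chen et al. (2025), and we charge each suboptimal pair only its own $v(x)$. Their bound can be smaller in nearly deterministic MDPs. The bound of Xu et al. (2021) can be smaller when $Z_{\rm mul}\ll Z$. Zheng et al. (2025) and Zhang et al. (2025) give further gap-dependent bounds for episodic Q-learning, with higher powers of $H$.

Several of our tools are borrowed:

- Subtracting a multiple of a reference state's value is relative value iteration Q-learning (Abounadi et al., 2001).
- Stage-wise updates and the reference-advantage decomposition come from Zhang et al. (2020).
- Clipping small bonuses is due to Simchowitz and Jamieson (2019).
- Our search for a frequent state uses a form of Delayed Q-learning (Strehl et al., 2006).
- Theorem 3 follows the estimate, verify and fall back pattern of Lattimore and Szepesvári (2017) and Dong and Ma (2023).

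## 3 Algorithm design

We first remove the need to know $s_0$. The following lemma is proved in Appendix C.

**Lemma 1 (Finding a frequent state).** There is a procedure using $O(SA)$ memory and at most $T_0=CH^4SA\ln(2HSA/\delta)$ steps that, with probability at least $1-\delta/4$, returns a state satisfying Assumption 1 with parameter $3310H$.

The algorithm of Theorem 1 runs this procedure, and then runs Algorithm 1 with the returned state and parameter. The quantities $\Delta,v,H^*$ do not depend on which frequent state is used. In Sections 3 and 4 we therefore treat $s_0$ as known.

### 3.1 Algorithm design overview

Fix the shift of $V^*$ by setting $V^*(s_0)=H\rho^*$. Define
$$\phi(x)=\sup_\pi\mathbb E[\tau\mid x_1=x],\qquad\phi(s)=\max_a\phi(s,a),\qquad\phi^0(s)=\phi(s)\mathbf 1\{s\ne s_0\},$$
and $\psi(s)=(\max V^*-V^*(s))^2$. Appendix A shows that, for every $x=(s,a)$,
$$\phi(x)=1+P_x\phi^0\le H,\tag{2}$$
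$$0\le Q^*(x)\le H\rho^*+\phi(x)(1-\rho^*)\le H,\tag{3}$$
$$v(x)\le P_x\psi-\psi(s)+2H^*.\tag{4}$$

The algorithm keeps one table $Q$ and derives from it
$$V(s)=\max_aQ(s,a),\qquad\rho=V(s_0)/H.$$
It lowers $Q(x)$ toward $R(x)+P_xV-\rho$. This map is not monotone in $Q$, so it need not preserve $Q\ge Q^*$. It does preserve a stronger inequality.

**Lemma 2 (Invariant).** Call $Q$ *admissible* if $g=\rho-\rho^*\ge0$ and $Q(x)-Q^*(x)\ge(H-\phi(x))g$ for all $x$. The table $Q\equiv H$ is admissible. Every admissible table satisfies
$$R(x)+P_xV-\rho-Q^*(x)\ge(H-\phi(x))g\qquad\text{for all }x.$$

*Proof.* For $Q\equiv H$ we have $g=1-\rho^*$, and admissibility follows from (3).

For an admissible table, evaluating at $\pi^*(s)$ gives $V(s)-V^*(s)\ge(H-\phi(s))g$. Also $V(s_0)-V^*(s_0)=Hg$. Hence $V-V^*\ge(H-\phi^0)g$. The left side of the claim equals $P_x(V-V^*)-g$, and (2) completes the proof. ∎

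To estimate $P_xV$, we write it as $P_xW-P_x(W-V)$, where $W$ is an older version of $V$. The first part is estimated from many samples. The second part is small, so a short window of recent samples is enough for it.

### 3.2 Algorithm details

**Schedule.** For $i\ge0$ let
$$\iota_i=\lceil\ln(50SA/\delta)\rceil+2i,\qquad\ell_i=8^i\iota_i,\qquad n_i=16^i\iota_i,\qquad\beta_i=H8^{-i}.$$
The visits to each pair are divided into *epochs* $i=0,1,\dots$. Epoch $i$ has $n_i$ visits, split into $2^i$ *stages* of $\ell_i$ visits each. Note that $n_i\le24n_{i-1}$.

**Archive.** Each state has a list of (time, value) entries, initially containing $(0,H)$. Let $W_t(s)$ be the value in the last entry for $s$ whose time is at most $t$. If epoch $i$ of pair $x$ begins at time $t_i(x)$, set $W^{x,i}=W_{t_i(x)}$. The pair stores only the time $t_i(x)$, and looks up $W^{x,i}(s)$ in the archive when needed.

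> **Algorithm 1: Optimistic relative Q-learning**
>
> **Input:** $s_0,H,\delta$. **Initialize:** $Q\equiv H$.
>
> For $t=1,2,\dots$:
>
> 1. If the number of visits to $s_t$, including this one, is in $\{1,2,4,\dots\}$, append $(t,V(s_t))$ to the list of $s_t$.
> 2. Play $a_t\in\arg\max_aQ(s_t,a)$ and observe $r_t,s_{t+1}$. Let $x=x_t$, and let $i$ be its current epoch.
> 3. Add $r_t+W^{x,i}(s_{t+1})$ to the running first and second moments of the epoch. If $i\ge1$, also add $d_t=W^{x,i-1}(s_{t+1})-V(s_{t+1})$ and $\rho$ to their running sums for the stage.
> 4. If a stage ends and $i\ge1$, let $\bar d,\bar\rho$ be the stage averages, and set
> $$\widehat Q=\mu(x)-\bar d-\bar\rho+3\sqrt{\beta_i\bar d}+2\beta_i,\qquad Q(x)\leftarrow\min\{Q(x),\max\{\widehat Q,0\}\}.$$
> 5. If the epoch ends, let $\hat m$ and $\hat\sigma^2$ be its sample mean and unbiased sample variance, and set
> $$\mu(x)\leftarrow\hat m+2\hat\sigma4^{-i}+10H16^{-i}.$$

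Each pair stores $O(1)$ numbers and each state stores $O(\log t)$. Write $Q_t,V_t,\rho_t$ for the values at the start of step $t$. They are nonincreasing in $t$, as is $W_t$, and $0\le V_t\le W_t\le H$.

## 4 Regret analysis

Define the errors
$$E_t=Q_t-Q^*,\qquad e_t=V_t-V^*,\qquad g_t=\rho_t-\rho^*.$$
Because the algorithm is greedy,
$$E_t(x_t)=e_t(s_t)+\Delta_t.\tag{5}$$
Both parts of Theorem 1 follow from the next result, as shown in Appendix B.3. Put $\Lambda_m=\ln(2HSA/\delta)+m$.

**Theorem 4.** With probability at least $1-\delta/3$, Algorithm 1 has $Q_t\ge Q^*$ for all $t$, and the following holds for all integers $m,T\ge1$, with $\kappa=2^{-m}$:
$$\begin{aligned}&\sum_{t\le T}(\Delta_t-3H\kappa)_++\kappa\,\#\{t\le T:E_t(x_t)>3H\kappa\}\\&\qquad\le C\sum_x\min\Big\{\sqrt{v(x)\Lambda_mN_T(x)},\ \frac{H^*\Lambda_m}\kappa\Big\}+CH^4SAm^3\Lambda_m.\end{aligned}$$

We begin with the accuracy of one update. The proof is in Appendix B.1.

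**Lemma 3 (Optimism and upper bound).** With probability at least $1-\delta/4$, every $Q_t$ is admissible, and every update of a pair $x$ in an epoch $i\ge1$ satisfies
$$0\le\widehat Q-Q^*(x)\le\frac1{\ell_i}\sum_{t\in\text{stage}}(P_xe_t-g_t)+32\sqrt{v(x)}\,4^{-i}+\theta P_x(W^{x,i-1}-V^*)+\frac{710\beta_i}\theta$$
for all $\theta\in(0,1]$.

From now on we work on this event. For $\kappa>0$, define the threshold
$$\Theta_t(s)=H\kappa+(\kappa-g_t)_+\,\phi(s)+\frac{\kappa}{8H^*}\big((H^*)^2-\psi(s)\big).$$
It lies in $[H\kappa,3H\kappa]$ and is nondecreasing in $t$. The clipped error is $u_t=(e_t-\Theta_t)_+$.

While $g_t\ge\kappa$, the gain error itself supplies a negative drift. Once $g_t<\kappa$, the error at $s_0$ is clipped to zero, and the hitting time $\phi$ supplies the drift. The last term of $\Theta_t$ pays for small bonuses.

**Lemma 4 (Drift).** For all $t$ and $x=(s,a)$,
$$P_xe_t-g_t-\Theta_t(s)\le P_xu_t-\frac{3\kappa}4-\frac{\kappa v(x)}{8H^*}.$$

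*Proof.* Let $\Theta_t^0$ be $\Theta_t$ with $\phi^0$ in place of $\phi$. We claim that $e_t\le u_t+\Theta_t^0$. The two thresholds differ only at $s_0$, and only if $g_t<\kappa$. In that case $e_t(s_0)=Hg_t\le\Theta_t^0(s_0)$, which proves the claim.

By (2) and (4),
$$P_x\Theta_t^0-\Theta_t(s)\le-(\kappa-g_t)_+-\frac{\kappa v(x)}{8H^*}+\frac\kappa4.$$
Combine this with the claim and with $g_t+(\kappa-g_t)_+\ge\kappa$. ∎

For $x=(s,a)$, set
$$I_t(x)=\mathbf 1\{E_t(x)>\Theta_t(s)\},\qquad Y_t(x)=(E_t(x)-\Theta_t(s))_++\frac\kappa2I_t(x).$$
Then $Y_t(x)$ is nonincreasing in $t$, and $Y_t(x)\le E_t(x)I_t(x)\le H$. With $i_t$ the epoch of the visit at time $t$, the total clipped bonus is
$$\Sigma(\kappa)=\sum_{t\le T}\Big(33\sqrt{v(x_t)}\,4^{-i_t}-\frac{\kappa v(x_t)}{8H^*}\Big)_+.$$
Summing Lemmas 3 and 4 along the trajectory gives the following. The proof is in Appendix B.2.

**Lemma 5 (One threshold).** Outside a further event of probability $\delta/50$, for all $T$, all $m\ge1$ and all $\kappa\in\{2^{-1},\dots,2^{-m}\}$,
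$$\sum_{t\le T}(\Delta_t-3H\kappa)_++\frac\kappa2\sum_{t\le T}I_t(x_t)\le\frac1{24Hm}\sum_{t\le T}Y_t(x_t)+\Sigma(\kappa)+CH^4SAm^3\Lambda_m.$$

**Proof of Theorem 4.** Fix $m$ and $T$. Use a superscript $j$ for quantities defined with $\kappa_j=2^{-j}$, and let
$$X=\max_{1\le j\le m}\ \kappa_j\sum_{t\le T}I_t^j(x_t).$$

For $\kappa_0=1$ the threshold is at least $H$, so $I_t^0(x_t)=0$. Suppose $I_t^j(x_t)=1$, and let $k\in\{1,\dots,j\}$ be the smallest index with $I_t^k(x_t)=1$. Since $I_t^{k-1}(x_t)=0$,
$$Y_t^j(x_t)\le E_t(x_t)\le3H\kappa_{k-1}=6H\kappa_k.$$
It follows that $\sum_{t\le T}Y_t^j(x_t)\le6HmX$ for every $j\le m$.

Let $\Gamma=\Sigma(\kappa_m)+CH^4SAm^3\Lambda_m$. Since $\Sigma$ is nonincreasing in $\kappa$, the right side of Lemma 5 is at most $X/4+\Gamma$ for every $j\le m$. Taking the $j$ that attains $X$ gives $X\le4\Gamma$. Taking $j=m$ then bounds the left side of Theorem 4 by $4\Gamma$.

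It remains to bound $\Sigma(\kappa)$ for $\kappa=\kappa_m$. Epoch $i$ of pair $x$ contributes only if
$$4^i<\frac{264H^*}{\kappa\sqrt{v(x)}},$$
and all such epochs have $\iota_i\le C\Lambda_m$. An epoch contributes at most $33\sqrt{v(x)}\,4^i\iota_i$. Summing the geometric series, $x$ contributes at most $CH^*\Lambda_m/\kappa$.

Also, if the $n$th visit to $x$ lies in epoch $i$, then $n\le2n_i$, so $4^{-i}\le\sqrt{2\iota_i/n}$. Summing over $n$ shows that $x$ contributes at most $C\sqrt{v(x)\Lambda_mN_T(x)}$. ∎

## 5 Conclusion

Under the frequent state assumption, a single optimistic Q-learning algorithm has logarithmic regret on each instance and the minimax leading term in the worst case. With a verification step, it attains the exact asymptotic constant when the optimal policy is unique and irreducible.

We have not optimized the additive $H^4SA$ term. Theorem 2(b) uses tied optimal actions, so it may be possible to replace $Z$ by $Z_{\rm mul}$ while keeping the factor $HH^*$. We also leave open the exact constant for model-free learning when the optimal policy has transient states.

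## Appendix A. Preliminaries

### A.1 Proof of (2)–(4)

Equation (2) is the dynamic programming equation for the maximal expected hitting time.

For (3), take action $a$ in state $s$, follow $\pi^*$ afterwards, and unroll the optimality equation up to time $\tau$. This gives
$$Q^*(x)=H\rho^*+\mathbb E\sum_{t\le\tau}(R(x_t)-\rho^*).$$
Each summand lies in $[-\rho^*,1-\rho^*]$, and $\mathbb E\tau\le\phi(x)\le H$. This proves (3), and hence $\Delta\le H$ and $H^*\le H+1$.

For (4), let $y=\max V^*-V^*$. Then
$$P_xy=y(s)+\Delta(x)+R(x)-\rho^*\ge y(s)-1.$$
The tangent inequality for the square gives $(P_xy)^2\ge y(s)^2-2y(s)$. Therefore
$$v(x)=1+P_x\psi-(P_xy)^2\le P_x\psi-\psi(s)+2H^*.$$

### A.2 Concentration inequalities

Besides the Azuma–Hoeffding inequality, we use two facts.

**(F1)** (Maurer and Pontil, 2009, Theorems 4 and 10.) Take $n\ge2$ i.i.d. variables in $[0,b]$ with mean $m$ and variance $\sigma^2$. With probability at least $1-5e^{-\iota}$, their sample mean $\hat m$ and unbiased sample variance $\hat\sigma^2$ satisfy
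$$|\hat m-m|\le\hat\sigma\sqrt{2\iota/n}+5b\iota/n,\qquad\hat\sigma\le\sigma+2b\sqrt{\iota/n}.$$

**(F2)** Let $X_t$ be adapted, take values in a fixed interval of length $b$, and have conditional means $m_t$ and conditional variances $\sigma_t^2$. Fix $\lambda\in(0,1]$. With probability at least $1-2e^{-\iota}$, for all $n$,
$$\Big|\sum_{t\le n}(X_t-m_t)\Big|\le\frac\lambda b\sum_{t\le n}\sigma_t^2+\frac{b\iota}\lambda.$$
This follows from Ville's inequality and $e^y\le1+y+y^2$ for $|y|\le1$. If $X_t\in[0,b]$, we may replace $\sigma_t^2/b$ by $m_t$.

## Appendix B. Missing proofs from Section 4

### B.1 Optimism: proof of Lemma 3

**The event.** Draw the samples of each pair in advance. Given the history at $t_i(x)$, the vector $W^{x,i}$ is fixed and the next $n_i$ samples of $x$ are i.i.d. Apply (F1) to each epoch, with $b=2H$ and $\iota=\iota_i$.

For each stage of epoch $i\ge1$, apply (F2) to $d_t\mathbf 1\{t\in\text{stage}\}\in[0,H]$, with $\iota=\iota_i$ and each $\lambda\in\{1,2^{-1},\dots,2^{-2i}\}$. The indicator is known before $s_{t+1}$ is drawn. The total failure probability is at most
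$$SA\sum_{i\ge0}\big(5+2^{i+1}(2i+1)\big)e^{-\iota_i}\le\frac{11\delta}{50}.$$

**One update.** Consider an update of $x$ in epoch $i$. Write $W=W^{x,i-1}$, $\beta=\beta_i$, and
$$M=\frac1{\ell_i}\sum_{t\in\text{stage}}P_x(W-V_t)\in[0,H].$$
Then
$$\widehat Q-Q^*(x)=\frac1{\ell_i}\sum_{t\in\text{stage}}(P_xe_t-g_t)+\xi_1+\xi_2,\tag{6}$$
where
$$\xi_1=\mu(x)-R(x)-P_xW,\qquad\xi_2=M-\bar d+3\sqrt{\beta\bar d}+2\beta.$$

Let $\sigma$ be the standard deviation of $r+W(s')$ under $\nu_x$. By (F1) for epoch $i-1$,
$$0\le\xi_1\le16\sigma4^{-i}+576H16^{-i}.$$

By (F2), $|\bar d-M|\le\lambda M+\beta/\lambda$ for every $\lambda$ in the grid. If $M\le\beta$, take $\lambda=1$. Otherwise $\sqrt{\beta/M}\in[2^{-2i},1]$, and we take a grid point between this number and twice this number. In both cases,
$$|\bar d-M|\le3\sqrt{\beta M}+2\beta.$$
This implies $\xi_2\ge0$, by considering $\bar d\le M$ and $\bar d>M$ separately. It also implies $\sqrt{\bar d}\le\sqrt M+2\sqrt\beta$. Hence
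$$0\le\xi_2\le6\sqrt{\beta M}+10\beta.$$

**Admissibility.** The table $Q_1$ is admissible by Lemma 2. Suppose $Q_1,\dots,Q_{t'}$ are admissible and $x$ is updated at step $t'$. By (6), Lemma 2 and the monotonicity of $g_t$,
$$\widehat Q-Q^*(x)\ge(H-\phi(x))g_{t'}\ge0.$$
Thus $E_{t'+1}\ge(H-\phi)g_{t'}\ge0$ at every pair. This gives $0\le g_{t'+1}\le g_{t'}$, so $Q_{t'+1}$ is admissible. In particular $\widehat Q\ge0$, and the truncation at zero is inactive.

**Upper bound.** We now know that $V^*\le V_t\le W\le H$ during the stage. Put $p=P_x(W-V^*)$. Then $M\le p$, and the triangle inequality for standard deviations gives $\sigma\le2\sqrt{v(x)}+\sqrt{Hp}$. Since $H16^{-i}\le\beta$,
$$\xi_1+\xi_2\le32\sqrt{v(x)}\,4^{-i}+22\sqrt{\beta p}+586\beta.$$
Finally, use $22\sqrt{\beta p}\le\theta p+121\beta/\theta$. ∎

### B.2 Proof of Lemma 5

Fix $m$ and $\kappa$, and set
$$\theta=\frac1{6\cdot10^4Hm},\qquad w_t=(W_t-V^*-3H\kappa)_+.$$
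The vectors $u_t$ and $w_t$ are nonincreasing in $t$. They always take values in $[0,H]$, and they are determined before $s_{t+1}$ is drawn. Every epoch with $2^i<710H/\theta$ has $\iota_i\le C\Lambda_m$. Unrestricted sums over $t$ below run over $t\le T$.

**Step 1: one stage.** Consider a stage of $x=(s,a)$ in epoch $i\ge1$ that ends at step $t'$. Subtract $\Theta_{t'+1}(s)$ from the bound in Lemma 3. This threshold is at least $\Theta_t(s)$ for every $t$ in the stage, so Lemma 4 applies to each summand. Moreover,
$$\theta P_x(W^{x,i-1}-V^*)\le\theta P_xw_{t_{i-1}(x)}+\frac\kappa4,$$
and $710\beta_i/\theta\le4^{-i}$ once $2^i\ge710H/\theta$. We obtain
$$Y_{t'+1}(x)\le\frac1{\ell_i}\sum_{t\in\text{stage}}P_xu_t+\theta P_xw_{t_{i-1}(x)}+c_i(x),\tag{7}$$
where
$$c_i(x)=\Big(33\sqrt{v(x)}\,4^{-i}-\frac{\kappa v(x)}{8H^*}\Big)_++\frac{710\beta_i}\theta\mathbf 1\Big\{2^i<\frac{710H}\theta\Big\}.$$
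Indeed, if $I_{t'+1}(x)=1$, the remaining drift $\kappa/2$ pays for the indicator in $Y$. Otherwise the left side of (7) is zero and the right side is nonnegative.

**Step 2: one pair.** Let $\mathcal T_i$ be the set of visits to $x$ in epoch $i$ up to time $T$, and abbreviate $t_i=t_i(x)$. Epochs $0$ and $1$ contribute at most $CH\Lambda_m$ to $\sum_tY_t(x_t)$.

Take $i\ge2$ with $\mathcal T_i$ nonempty. In each stage but the first, bound $Y_t(x)$ by applying (7) to the preceding stage. The stages have equal length, so
$$\sum_{t\in\mathcal T_i}Y_t(x)\le\ell_iY_{t_i}(x)+\sum_{t\in\mathcal T_i}\big(P_xu_t+c_i(x)\big)+\theta n_iP_xw_{t_{i-1}}.$$

We bound the extra terms as follows.

- Over the epochs with $2^i<1/\theta$, the terms $\ell_iY_{t_i}(x)$ total at most $CH\Lambda_m/\theta^3$.
- For later epochs, $\ell_i\le24\theta n_{i-1}$. By monotonicity, $\ell_iY_{t_i}(x)\le24\theta\sum_{t\in\mathcal T_{i-1}}Y_t(x)$.
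- By monotonicity and $n_i\le576n_{i-2}$, we have $n_iP_xw_{t_{i-1}}\le576\sum_{t\in\mathcal T_{i-2}}P_xw_t$.
- The second part of $c_i(x)$, summed over all visits, is at most $C\Lambda_mH^2/\theta^2\le CH\Lambda_m/\theta^3$.

Summing over epochs and pairs gives
$$\sum_tY_t(x_t)\le\sum_tP_{x_t}u_t+24\theta\sum_tY_t(x_t)+576\theta\sum_tP_{x_t}w_t+\Sigma(\kappa)+\frac{CHSA\Lambda_m}{\theta^3}.\tag{8}$$

**Step 3: along the trajectory.** Apply (F2) with $\iota=\iota_m$, once with $\lambda=\theta$ and once with $\lambda=1/2$. For all $T$,
$$\sum_tP_{x_t}u_t\le(1+2\theta)\sum_tu_t(s_{t+1})+\frac{2H\iota_m}\theta,\qquad\sum_tP_{x_t}w_t\le2\sum_tw_t(s_{t+1})+4H\iota_m.$$
Over all $m$ and $\kappa$, the failure probability is at most $\sum_m4me^{-\iota_m}\le\delta/50$.

Each coordinate of $u_t$ decreases by at most $H$ in total. Hence
$$\sum_tu_t(s_{t+1})\le\sum_tu_t(s_t)+(S+1)H,$$
and the same holds for $w_t$.

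At the $n$th visit to a state $s$, the latest archive entry was made at a visit numbered at least $\lceil n/2\rceil$. Since $\Theta_t\le3H\kappa$ and $u_t$ is nonincreasing, the value of $w(s)$ at visit $n$ is at most the value of $u(s)$ at visit $\lceil n/2\rceil$. Therefore
$$\sum_tw_t(s_t)\le2\sum_tu_t(s_t).$$

Substitute these bounds into (8), and use $u_t(s_t)\le Y_t(x_t)$, which follows from (5). We get
$$\sum_t\big(Y_t(x_t)-u_t(s_t)\big)\le2330\,\theta\sum_tY_t(x_t)+\Sigma(\kappa)+CH^4SAm^3\Lambda_m.$$

For $e\ge0$, convexity gives $(e+\Delta-\Theta)_+-(e-\Theta)_+\ge(\Delta-\Theta)_+$. By (5), each summand on the left is therefore at least $(\Delta_t-3H\kappa)_++\frac\kappa2I_t(x_t)$. Since $2330\,\theta\le1/(24Hm)$, the lemma follows. ∎

### B.3 Proof of Theorem 1

We first consider Algorithm 1 with a known frequent state.

**Part (a).** Let $m$ be the smallest integer with $6H2^{-m}\le\epsilon$. Then $\kappa>\epsilon/(12H)$, and $(\Delta_t-3H\kappa)_+\ge\Delta_t/2$ whenever $\Delta_t\ge\epsilon$.

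In Theorem 4, use the second term of the minimum for pairs with $\Delta(x)<\epsilon$. For the other pairs, use
$$C\sqrt{v(x)\Lambda_mN_T(x)}\le\frac{N_T(x)\Delta(x)}4+\frac{C^2v(x)\Lambda_m}{\Delta(x)}.$$
Move the terms $N_T(x)\Delta(x)/4$ to the left, and let $T\to\infty$.

**Part (b).** Take $m=\lceil\log_2(3HT)\rceil$. By Theorem 4 and the Cauchy–Schwarz inequality,
$$\sum_{t\le T}\Delta_t\le C\sqrt{SA\Lambda_m\sum_{t\le T}v(x_t)}+CH^4SAm^3\Lambda_m.$$

The function $\psi$ takes values in $[0,(H^*)^2]$ and is a $2H^*$-Lipschitz function of $V^*$. Hence $\operatorname{Var}_{P_x}(\psi)\le4(H^*)^2v(x)$. Sum (4) over $t$, and apply (F2) to $\psi(s_{t+1})$ with $\lambda=1/8$ and $\iota=\iota_0$. After rearranging, for all $T$,
$$\sum_{t\le T}v(x_t)\le4H^*T+18(H^*)^2\iota_0.$$

For the martingale in (1), apply (F2) with $b=H^*$, $\lambda=2^{-k}$ and $\iota=\iota_k$, for every $k\ge0$. Choose $\lambda$ within a factor two of $\min\{1,\sqrt{H^*\Lambda_m/T}\}$. The martingale is then at most $C\sqrt{H^*T\Lambda_m}+CH^*\Lambda_m$, which proves (b). These additional events fail with total probability less than $\delta/6$.

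**The initial search.** The procedure of Lemma 1 adds at most $T_0$ to the regret. By (1) and Azuma–Hoeffding, with probability at least $1-\delta/4$,
$$\sum_{t\le T_0}\Delta_t\le T_0+H^*+H^*\sqrt{2T_0\ln(4/\delta)}\le CT_0.$$
Replacing $H$ by $3310H$ changes only constants. The total failure probability is at most $\delta/4+\delta/4+\delta/3+\delta/6=\delta$. ∎

## Appendix C. Finding a frequent state: proof of Lemma 1

Let $\iota=\lceil\ln(10^5H^2S^2A^2/\delta)\rceil$.

**Candidates.** Play arbitrarily for $T_1=32H^2\iota$ steps. The candidates are the states visited at least $T_1/(2H)$ times, so there are at most $2H$ of them. By (2),
$$P_x\phi^0\le\phi^0(s)-1+H\mathbf 1\{s=s_0\}.$$
Summing and applying Azuma–Hoeffding, with probability at least $1-e^{-\iota}$,
$$H\cdot\#\{t\le T_1:s_t=s_0\}\ge T_1-H-H\sqrt{2T_1\iota}\ge T_1/2.$$
So $s_0$ is a candidate.

**Testing a candidate $c$.** The test tries to avoid $c$. Attach a flag $f_t\in\{0,1\}$ to the state, with $f_1=0$. Set $f_{t+1}=0$ if $s_{t+1}=c$. Otherwise let $f_{t+1}$ be the maximum of $f_t$ and a fresh Bernoulli$(1/(10H))$ coin.

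The states $y_t=(s_t,f_t)$ form an MDP with reward $f_t$. Give it discount factor $\gamma=1-1/D$, where $D=110H$, and let $\tilde V^*,\tilde Q^*$ be its optimal values.

Start from $\tilde Q\equiv D$ and act greedily, with $\tilde V=\max_a\tilde Q$. After each batch of $k=50D^2\iota$ visits to a pair, replace its entry by the smaller of its current value and
$$\frac1k\sum_{t\in\text{batch}}\big(f_t+\gamma\tilde V_t(y_{t+1})\big)+\frac1{10}.$$
Run for $T_2=50SAkD$ steps, and accept $c$ if $\sum_tf_t\le T_2/4$.

Test the candidates in turn and return the first one accepted, or an arbitrary state if none is. This takes at most $T_1+2HT_2=O(H^4SA\iota)$ steps.

**The state $s_0$ is accepted if tested.** For $c=s_0$, let $\Phi_t=f_t\phi^0(s_t)$. By (2), the conditional mean of $\Phi_{t+1}$ is at most $\Phi_t-f_t+1/10$. Hence, with probability at least $1-e^{-\iota}$,
$$\sum_tf_t\le T_2/10+H\sqrt{2T_2\iota}\le T_2/4.$$

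**Every accepted state is frequent.** Let $p$ be the largest probability, over policies, of avoiding $c$ for $3D$ transitions from $s_0$.

Suppose $p\le0.9$. Under any policy, an attempt that consists of reaching $s_0$ and making $3D$ further transitions hits $c$ with probability at least $0.1$. So $c$ satisfies Assumption 1 with parameter $10(H+3D)=3310H$.

Suppose instead that $p>0.9$. We show that $c$ is rejected. The ratio $\tilde V^*(y)/D$ is the largest probability that the flag equals $1$ at an independent geometric time of mean $D$. From any $y$, wait for $s_0$ and then follow the avoiding policy. The flag equals $1$ at the geometric time unless one of three events occurs:

- The geometric time comes before $s_0$ has been reached and a later coin has succeeded. This has probability at most $11H/D=0.1$.
- The geometric time exceeds $3D$. This has probability at most $e^{-3}$.
- The avoiding policy fails. This has probability less than $0.1$.

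Thus $\tilde V^*\ge0.7D$ everywhere.

By Hoeffding's inequality, a given batch average of $f_t+\gamma\tilde V^*(y_{t+1})$ is at least $\tilde Q^*-1/10$, except with probability $e^{-\iota}$. If this holds for all batches, induction gives $\tilde V_t\ge\tilde V^*$ throughout.

Bound the entry used during each batch by the update from the preceding batch, and bound the first batch by $D$. This gives
$$\sum_t\tilde V_t(y_t)\le2SAkD+\sum_t\Big(f_t+\gamma\tilde V_t(y_{t+1})+\frac1{10}\Big).$$
By monotonicity, $\sum_t\tilde V_t(y_{t+1})\le\sum_t\tilde V_t(y_t)+(2S+1)D$. Therefore
$$\sum_tf_t\ge\frac1D\sum_t\tilde V_t(y_t)-\frac{T_2}{10}-5SAkD\ge\frac{T_2}2,$$
and $c$ is rejected.

The union bound covers at most $2+2H\cdot2SA\cdot50SAD$ events, so the failure probability is at most $\delta/4$. ∎

## Appendix D. Lower bounds: proof of Theorem 2

We use a standard change of measure.

**Lemma 6.** Let $\mathcal M,\mathcal M'$ be MDPs with frequent states that differ only at the pair $x$. Suppose their optimal gains satisfy $\rho'>\rho^*$. An algorithm consistent on both has
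$$\liminf_{T\to\infty}\frac{\mathbb E_{\mathcal M}N_T(x)}{\ln T}\ge\frac1{\mathrm{KL}(\nu_x\|\nu_x')}.$$

*Proof.* It suffices to consider subsequences along which $\mathbb E_{\mathcal M}N_T(x)=O(\ln T)$. Along these, the event $\mathcal A=\{N_T(x)\le\sqrt T\}$ has $\Pr_{\mathcal M}(\mathcal A)\to1$.

Under $\mathcal M'$, the optimality equation of $\mathcal M$ gives
$$R'(x_t)\le\rho^*+V^*(s_t)-P'_{x_t}V^*+O(1)\mathbf 1\{x_t=x\}.$$
Combine this with (1) for $\mathcal M'$ and Azuma–Hoeffding. On $\mathcal A$, the gaps of $\mathcal M'$ then sum to at least $T(\rho'-\rho^*)/2$, outside an event of probability $e^{-\Omega(T)}$. Consistency and Markov's inequality give $\Pr_{\mathcal M'}(\mathcal A)=o(T^{\alpha-1})$ for every $\alpha>0$.

The chain rule and data processing for relative entropy yield
$$\mathbb E_{\mathcal M}N_T(x)\cdot\mathrm{KL}(\nu_x\|\nu_x')\ge\Pr_{\mathcal M}(\mathcal A)\ln\frac1{\Pr_{\mathcal M'}(\mathcal A)}-\ln2.\qquad∎$$

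**Part (a).** Replace $\nu_x$ by a law $\nu$ with $\mathrm{KL}(\nu_x\|\nu)<\infty$ and $\mathbb E_\nu G^*>0$. Every transition of positive probability keeps positive probability, so $s_0$ remains frequent.

Consider the policy that plays $a$ at $s$ and follows $\pi^*$ elsewhere. It reaches $s$ from every state, so $s$ has a stationary probability $q>0$. Its gain is $\rho^*+q\,\mathbb E_\nu G^*>\rho^*$. Lemma 6 and (1) give the first inequality.

For the second inequality, the summand on the right is negative unless $\Delta(x)\le\sigma^2(x)/(4H^*)$. In that case let $\nu$ have density $1+y$ with respect to $\nu_x$, where
$$y=\frac{2\Delta(x)}{\sigma^2(x)}\big(G^*+\Delta(x)\big).$$
Then $y$ has mean zero, $|y|\le1/2$, and $\mathbb E_\nu G^*=\Delta(x)>0$. Since $-\ln(1+y)\le-y+y^2$, we get $K(x)\le4\Delta(x)^2/\sigma^2(x)$.

**Part (b).** The construction combines the two-state gadget of Jaksch et al. (2010) with tied actions, as in Xu et al. (2021). The states are $s_0,y_0,y_1$, and the process starts at $s_0$.

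- At $y_j$, every action pays $j$. It moves to $s_0$ with probability $1/H$, moves to $y_{1-j}$ with probability $1/B$, and otherwise stays.
- At $s_0$, one action pays $1/2$ and stays.
- At $s_0$, an *entry* action pays $1/2-\epsilon$ and moves uniformly to $y_0$ or $y_1$. Any other action pays $0$ and stays.

The optimality equation is solved by $\rho^*=1/2$, $V^*(s_0)=0$ and $V^*(y_1)=-V^*(y_0)=d$, where
$$d=\frac1{2(1/H+2/B)}\in[B/6,B/4].$$
This gives the stated values of the parameters.

Fix an action $a$. At $(y_0,a)$, move probability $\eta=10\epsilon/(BH)\le1/B$ from staying to switching. Hitting times of $s_0$ are unchanged. The probability of staying remains at least $1/4$, so the $\chi^2$ bound on relative entropy gives
$$\mathrm{KL}\le(B+4)\eta^2\le\frac{200\epsilon^2}{BH^2}.$$

In the modified MDP, enter and always play $a$. Conditional on not having returned to $s_0$, the probability of being at $y_0$ moves monotonically from $1/2$ toward $1/(2+B\eta)\ge1/3$. A cycle therefore has at least $H/3$ visits to $y_0$ in expectation. Its expected reward in excess of $1/2$ per step is at least
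$$-\epsilon+2d\eta H/3\ge\epsilon/9>0.$$

Lemma 6 now shows that, in the original MDP, each of the $A$ actions at $y_0$ is played at least $(1-o(1))BH^2\ln T/(200\epsilon^2)$ times in expectation. Each entry leads to $H$ steps in $\{y_0,y_1\}$ on average and has gap $\epsilon$. The claim follows from (1). ∎

## Appendix E. The exact constant: proof of Theorem 3

Assume $T\ge16$, and put
$$L=\ln T,\qquad\bar H=\max\{H,\lceil\ln L\rceil\},\qquad H'=3310\bar H,\qquad\eta=L^{-1/10},\qquad\zeta=5\bar H\eta.$$

### E.1 The algorithm

1. **Estimate.** Run the algorithm of Theorem 1 with inputs $\bar H$ and $\delta=L^{-2}$ for $\lceil\sqrt L\rceil$ steps. Let $\hat V\in[0,H']^{\mathcal S}$ and $\hat\rho\in[0,1]$ be its final values, taken to be zero if the search has not ended. Let $\hat\pi(s)$ be the action most often played at $s$. For later transitions, define
$$G_t=r_t+\hat V(s_{t+1})-\hat V(s_t)-\hat\rho.$$

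2. **Check $\hat\pi$.** Play $\hat\pi$ until every state has supplied $n=\lceil8H'^2\ln(2ST)/\eta^2\rceil$ samples of $G_t$. Require that the average of these $n$ samples lie in $[-\eta/2,\eta/2]$ for each state.

3. **Check the other pairs.** For each $x=(s,a)$ with $a\ne\hat\pi(s)$ in turn, play $a$ at $s$ and $\hat\pi$ elsewhere. Continue until the new samples of $x$ satisfy
$$\prod\big(1-\lambda(G_t+\zeta)\big)\ge LT$$
for some $\lambda$ in a grid. The grid consists of those $\lambda=k/\sqrt L$, with $k$ an integer in $[1,L]$, for which $\lambda(1+\max\hat V-\hat V(s)-\hat\rho+\zeta)<1$. All factors are then positive.

4. **Commit or fall back.** If steps 2 and 3 succeed within a total of $L^2$ time steps, play $\hat\pi$ to the end. Otherwise stop checking, and run the algorithm of Theorem 1 afresh with inputs $\bar H$ and $\delta=1/(2\bar HT)$.

The checks store $O(S+L)$ further numbers.

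### E.2 Worst-case regret and consistency

Suppose Assumption 1 holds with parameter $\bar H$. Condition on step 1, and let $G(x)$ be the mean of $G_t$ at $x$. We claim that $\hat\pi$ plays only zero-gap actions if
$$|G(s,\hat\pi(s))|\le\eta\ \text{ for all }s,\qquad G(x)<-\zeta\ \text{ for all other pairs}.\tag{9}$$

To see this, let $\bar G$ and $h$ be the gain and bias of $\hat\pi$ for the reward function $G$, with $h(s_0)=0$. Then $|\bar G|\le\eta$ and $|h|\le2\bar H\eta$. The Bellman residual of $(\hat\rho+\bar G,\hat V+h)$ is zero on the pairs of $\hat\pi$. At every other pair it is less than $-\zeta+4\bar H\eta+\eta\le0$. So $(\hat\rho+\bar G,\hat V+h)$ solves the optimality equation and $\hat\pi$ is greedy for it, which proves the claim.

If (9) fails, fix one violating pair. It passes its check with probability at most $1/T$. In step 2 this follows from Hoeffding's inequality. In step 3 each product is a nonnegative supermartingale, so it follows from Ville's inequality and a union bound over the grid.

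A wrong commitment therefore has probability at most $1/T$. The expected regret is at most $O(L^2+H^*)$ plus that of the fallback. Theorem 1(b) now gives the worst-case bound. On any fixed MDP with a frequent state, $\bar H$ is a valid parameter for large $T$ and is $O(\ln L)$. Theorem 1(a) then gives consistency.

### E.3 The limit

Fix an MDP as in the last part of Theorem 3. Constants in this subsection may depend on it. By (1), it suffices to bound $\mathbb E\sum_t\Delta_t$.

**Step 1 is accurate.** The search takes $L^{o(1)}$ steps. Apply Theorem 4 with $\kappa$ of order $\eta/H'$. With probability $1-O(L^{-2})$, all but $L^{1/5+o(1)}$ steps have $E_t(x_t)\le\eta/12$. For large $T$, these steps use optimal actions, by (5).

Fix a state $s$, and let $\chi$ be the vector of expected hitting times of $s$ under $\pi^*$. Then
$$P_{x_t}\chi-\chi(s_t)\le-1+O(1)\mathbf 1\{s_t=s\text{ or }\Delta_t>0\}.$$
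Summing and applying Azuma–Hoeffding shows that every state is visited $\Omega(\sqrt L)$ times, with probability $1-O(L^{-2})$.

On these events, $\hat\pi=\pi^*$. Every state also has a visit with $e_t(s_t)\le\eta/12$. Monotonicity and optimism then place $\hat V-V^*$ and $\hat\rho-\rho^*$ in $[0,\eta/12]$. So $|G_t-G^*|\le\eta/4$ for every transition. Call this the *good event*.

**Cost of the checks.** On the good event, step 2 plays only optimal actions. By Hoeffding's inequality, it passes with probability $1-O(T^{-1/4})$.

For step 3, fix a suboptimal pair $x=(s,a)$. Let $b=1+\max V^*-V^*(s)-\rho^*>0$ be the largest possible value of $G^*$. We use the duality theorem of Honda and Takemura (2010). For a law on a bounded interval with right endpoint $b>0$, the infimum of its relative entropy to laws on that interval with positive mean equals $\sup_{0\le\lambda<1/b}\mathbb E\ln(1-\lambda X)$.

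This also gives the infimum over laws of $(r,s')$. One inequality is data processing. For the other, keep the conditional law given $G^*$, and put any singular mass at $r=1$ and $s'\in\arg\max V^*$. Thus
$$K(x)=\sup_{0\le\lambda<1/b}\mathbb E_{\nu_x}\ln(1-\lambda G^*)\in(0,\infty).$$

Fix a small $\varepsilon>0$, and choose $\lambda\in(0,1/b)$ within $\varepsilon$ of this supremum. For large $T$, the nearest number of the form $k/\sqrt L$ belongs to the grid. The logarithms of its factors are i.i.d., uniformly bounded, and have mean at least $K(x)-2\varepsilon$. By Wald's identity, the expected number of plays of $x$ is at most
$$\frac{\ln(LT)+O(1)}{K(x)-2\varepsilon}.$$
No other suboptimal pair is played during this check.

**Remaining costs.** Step 1 costs $O(\sqrt L)$.

On the good event, each required sample arrives in expected time $O(1)$, because $\pi^*$ is irreducible. Without the time limit, the checks would take expected time $L^{6/5+o(1)}$. By Markov's inequality, the fallback is therefore used with probability at most $L^{-4/5+o(1)}$. By Theorem 1(a), its expected cost when used is $L^{1+o(1)}$.

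Off the good event, the checks contribute $O(L^{-2})\cdot O(L^2)=O(1)$. A wrong commitment contributes $O(T)/T=O(1)$.

All these costs are $o(L)$. Letting $\varepsilon\to0$ gives
$$\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}(T)}{\ln T}\le\sum_{x:\Delta(x)>0}\frac{\Delta(x)}{K(x)}.$$
Theorem 2(a) supplies the matching lower bound. ∎
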